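# A Short Proof of Local Convergence of the Modified SPSO2011 for Continuous Objectives and Nonescaping Particles

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bonyadi and Michalewicz stated that standard particle swarm optimization 2011 (SPSO2011) is locally convergent for every inertia weight $0<\omega<1$ and acceleration coefficient $\phi>1$, once its sampling radius is kept above a constant $\delta>0$. We give a short, self-contained proof for this entire range of parameters. The original argument slows the best particle down and then lets it jump to a better point. We show that one kind of move suffices: if the particle keeps sampling near a fixed target, its position contracts to that target. We use three conditions that the original statement leaves implicit: 1) the objective is continuous; 2) the acceptance threshold is small enough for the required accuracy; and 3) the best particle does not escape to infinity, which is automatic if positions are kept in the search space. Counterexamples show that the statement is false if any one of them is dropped. For unconfined particles, we prove that the third condition holds whenever $\phi<6(1-\omega^2)/(2-\omega)$, which includes the default coefficients.**

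***Index Terms*—Local convergence, particle swarm optimization (PSO), stability analysis.**

## I. Introduction

PARTICLE swarm optimization (PSO) [1] minimizes a function by moving a population of points at random under the attraction of the best solutions seen so far. Its reference version from 2011, SPSO2011 [2], draws each move from a ball whose radius can shrink to zero, so the swarm can stop at a point that is not a local optimum. Bonyadi and Michalewicz [3] proposed to bound this radius from below by a constant $\delta>0$. The main theorem of their subsequent paper [4, Theorem 1] asserts that the modified algorithm is locally convergent whenever $0<\omega<1$ and $\phi>1$.

The only proof of that theorem known to us is the one in [4]. It passes through four lemmas, the first of which is imported from [5]. This paper gives a proof from two elementary estimates and Lévy's zero–one law. It differs from the earlier proof in the following ways.

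1) One sampling region replaces two, and one repeated move replaces a braking phase followed by a jump.
2) A contraction inequality replaces the unrolling of the recursion and the balancing of two radii against the number of steps.
3) No convergence result for PSO or for random search is quoted.
4) The conclusion holds almost surely, with an explicit radius of optimality.

The statement in [4] cannot be proved without qualification, because it is then false. Its proof treats all positions as points of the bounded search space, regards the acceptance threshold as arbitrarily small, and tacitly uses regularity of the objective. We make these conditions explicit, weaken the first, and show that none can be dropped. The theorem places no further restriction on $\delta$, $\omega$, $\phi$, the dimension, the swarm size, or the initial state.

Throughout, the problem is

$$\text{minimize } F(x) \text{ over } S=\prod_{j=1}^d[l_j,r_j] \tag{1}$$

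where $l_j<r_j$ and $F:S\to\mathbb R$ is continuous. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm.

Section II describes the algorithm. Section III reviews earlier analyses and gives the complete proof. Section IV, which the proof does not use, examines the three conditions. Section V concludes.

## II. Particle Swarm Optimization

A swarm consists of finitely many particles. Particle $i$ has a position $x^i_t$, a velocity $x^i_t-x^i_{t-1}$, and a personal best $p^i_t\in S$. For a fixed acceptance threshold $\epsilon_0>0$,

$$p^i_{t+1}=\begin{cases}x^i_{t+1} & \text{if } x^i_{t+1}\in S \text{ and } F(x^i_{t+1})<F(p^i_t)-\epsilon_0\\ p^i_t & \text{otherwise.}\end{cases} \tag{2}$$

The *leader* is the particle with the least value of $F(p^i_t)$, with ties broken by index. Its personal best is denoted by $g_t$. As in [4], all particles are connected.

We omit the index of the leader. In the modified SPSO2011 it moves according to

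$$G_t=x_t+\frac{\phi}{2}(g_t-x_t),\qquad \rho_t=\max\{\|G_t-x_t\|,\delta\},\qquad y_t=G_t+\rho_t\xi_t \tag{3}$$

$$x_{t+1}=\Pi\big(\omega(x_t-x_{t-1})+y_t\big). \tag{4}$$

We call $y_t$ the *sample*. The vector $\xi_t$ has a uniform direction and an independent length that is uniform in $[0,1]$. It is drawn afresh for each particle, independently of the history $\mathcal F_t$ of the run up to iteration $t$. Particles whose personal best differs from $g_t$ use another center $G_t$, which plays no role here.

The maximum in (3) is the modification that guarantees a radius of at least $\delta$. It is inactive on any run along which $\|G_t-x_t\|\ge\delta$ holds unaided, so such runs of the unmodified algorithm are covered as well.

The map $\Pi$ lets us treat two versions together.

1) *Free version:* $\Pi$ is the identity. This is the recursion written in [4].
2) *Confined version:* $\Pi$ clips coordinate $j$ to $[l_j,r_j]$. This enforces $x_t\in S$, which is assumed in [4, Definition 3] and hence in the proof of [4, Lemma 3].

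Each update in (2) gains more than $\epsilon_0$, and $F$ is bounded on $S$. Hence **every run has only finitely many updates**. The leader is therefore eventually a fixed particle, and $g_t$ is eventually equal to a point $g_\infty$.

## III. Local Convergence

We measure success by the optimality region used in [4].

*Definition 1:* A point $c\in S$ is a *local minimizer* if it minimizes $F$ on some set $I_c\ni c$ that is open relative to $S$. With one such set fixed for each $c$, the *optimality region* is

$$R_\epsilon=\bigcup_c\{x\in I_c: F(x)<F(c)+\epsilon\}.$$

*Local convergence* with accuracy $\epsilon$ means that $P(g_t\in R_\epsilon)\to1$.

A positive tolerance is unavoidable, because (2) never replaces a point whose value is within $\epsilon_0$ of the minimum.

### A. Earlier Analyses

Solis and Wets [6] derived convergence of random search to an optimality region from a uniform lower bound on the probability of progress. This approach was applied to PSO variants in [7] and [5]. Schmitt and Wanka [8] obtained local convergence by regenerating small velocities. Lehre and Witt [9] added noise to the velocity and proved a finite expected hitting time on a one-dimensional function. Borghi, Huang, and Kim [10] recently analyzed a memoryless PSO model with a noise floor by mean-field methods. None of these results concerns the rule (3).

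The proof in [4] uses two properties of (3): the sample can fall near the current position, and it can fall near $g_t$. Many samples of the first kind damp the velocity, and one of the second kind then places the particle near $g_t$.

We use only the second property. Lemma 1 below is a uniform form of the distance comparison in [4, Lemma 4]. Lemma 2 is a version, allowing perturbations and clipping, of the classical stability of a deterministic particle with a fixed attractor [11]. Showing that a Markov chain reaches a set by prescribing its noise is a standard technique [12, Ch. 7]. Our contribution is the observation that the sample itself can serve as the fixed attractor, which makes braking unnecessary.

### B. Local Convergence of the Modified SPSO2011

Fix $\delta>0$, $0<\omega<1$, and $\phi>1$.

*Notation 1:* Let $\kappa=|1-2/\phi|$ and $h=(1-\kappa)\delta$. Since $\phi>1$, we have $\kappa<1$ and $h>0$. Let $\sigma$ be the surface measure of the unit sphere in $\mathbb R^d$, with $\sigma=2$ for $d=1$.

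*Definition 2:* A point $g\in S$ is *unimprovable* if $F(z)\ge F(g)-\epsilon_0$ for every $z\in S$ with $\|z-g\|<h$.

*Definition 3:* A particle *escapes* if $\|x_t\|+\|x_{t-1}\|\to\infty$.

The first lemma says that the sample can always fall anywhere near $g_t$.

*Lemma 1:* Given $\mathcal F_t$, the sample $y_t$ has density at least $1/(\sigma\rho_t^d)$ on the ball $\|y-g_t\|<h$.

*Proof:* The density of $\xi_t$ on the unit ball is $1/(\sigma\|\xi\|^{d-1})\ge1/\sigma$. So the bound holds on the ball $\|y-G_t\|<\rho_t$. Since $G_t-g_t=(1-2/\phi)(G_t-x_t)$, every $y$ with $\|y-g_t\|<h$ satisfies $\|y-G_t\|<h+\kappa\rho_t\le\rho_t$. ■

The second says that a particle that keeps sampling near a point approaches that point.

*Lemma 2:* Let $u\in S$, and let $x_k$ obey (4) in either version. Suppose that $|x_{-1}-u|\le M$, $|x_0-u|\le M$, and $|y_k-u|\le\eta$ for $0\le k<N$. Then, for $-1\le k\le N$,

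$$|x_k-u|\le b_k:=2M\omega^{(k-1)/3}+\frac{2\eta}{1-\omega}.$$

*Proof:* Let $e_k$ be a fixed coordinate of $x_k-u$. Because $u\in S$, clipping multiplies this coordinate by a number in $[0,1]$. Hence

$$e_{k+1}=c_k(e_k-e_{k-1})+n_k,\qquad 0\le c_k\le\omega,\quad |n_k|\le\eta.$$

Thus $e_{k+1}-e_k=n_k-[(1-c_k)e_k+c_ke_{k-1}]$, and the bracket is a convex combination. For $0\le k\le N-2$ it follows that

$$|e_{k+2}|\le\omega|e_{k+1}-e_k|+\eta\le\omega\max\{|e_k|,|e_{k-1}|\}+2\eta. \tag{5}$$

The claim holds for $k=-1,0$, and for $k=1$ because $|e_1|\le2M+\eta$. The sequence $b_k$ is nonincreasing and $\omega b_{k-1}+2\eta=b_{k+2}$, so (5) gives the rest by induction. ■

The only outside result we need is Lévy's zero–one law [13, Sec. 14.2]: if an event $A$ belongs to the $\sigma$-field generated by a filtration $(\mathcal F_t)$, then $P(A\mid\mathcal F_t)\to\mathbf 1_A$ almost surely.

***Theorem 1:*** Let $F$ be continuous, $\delta>0$, $0<\omega<1$, and $\phi>1$. The following hold in both versions of the algorithm.

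(a) For every $\epsilon_0>0$, almost surely $g_\infty$ is unimprovable or the final leader escapes.

(b) For every $\epsilon>0$ there is $\epsilon^*>0$ such that, if $\epsilon_0\le\epsilon^*$, every unimprovable point lies in $R_\epsilon$ and within distance $\epsilon$ of a local minimizer.

In particular, let $\epsilon_0\le\epsilon^*$, and suppose that the positions stay in $S$ or, more generally, that the final leader escapes with probability zero. Then almost surely $g_t\in R_\epsilon$ for all large $t$, and so $P(g_t\in R_\epsilon)\to1$.

*Proof:* (a) Fix an iteration $s$, condition on $\mathcal F_s$, and suppose that $g=g_s$ is not unimprovable. The set

$$\{z\in S:\ \|z-g\|<h,\ F(z)<F(g)-\epsilon_0\}$$

is nonempty and relatively open in the box $S$. It therefore contains a cube $Q=\{z:|z-u|\le3\eta/(1-\omega)\}$ with $\eta>0$.

Let $x_t$ be the *frozen copy* of the particle that leads at iteration $s$. This copy starts from the same state and uses the same random vectors, but follows (3) and (4) with $g$ in place of $g_t$ forever. Let $A$ be the event that it visits $Q$ after iteration $s$.

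Fix an integer $M\ge1$ and choose $N\ge1$ with $b_N\le3\eta/(1-\omega)$. Consider any $t\ge s$ such that

$$|x_{t-1}-u|\le M\quad\text{and}\quad|x_t-u|\le M. \tag{6}$$

As long as the samples $y_t,y_{t+1},\dots$ fall in the cube $\{y:|y-u|\le\eta\}\subset Q$, Lemma 2 keeps the positions within $b_0$ of $u$. The radii are then at most a constant $\bar\rho$ that does not depend on $t$. By Lemma 1, each successive sample falls in that cube with conditional probability at least $q=(2\eta)^d/(\sigma\bar\rho^{\,d})$. After $N$ such samples the copy is in $Q$, by Lemma 2. Hence $P(A\mid\mathcal F_t)\ge q^N$ whenever (6) holds.

If the copy does not escape, then for some integer $M$, (6) holds infinitely often, so $P(A\mid\mathcal F_t)$ does not tend to zero. By Lévy's law, almost surely the copy escapes or $A$ occurs.

On a run with no update after iteration $s$, the copy is the actual leader. On such a run $A$ cannot occur, because a visit to $Q$ would cause an update. So, outside a null set, the leader escapes whenever there is no update after $s$ and $g_s$ is not unimprovable. Every run has only finitely many updates, so taking the union over $s$ proves (a).

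(b) Suppose not. Then there are thresholds $\gamma_m\to0$ and points $z_m$, unimprovable for $\epsilon_0=\gamma_m$, that violate the conclusion. Passing to a subsequence, let $z_m\to c\in S$. If $z\in S$ and $\|z-c\|<h$, then $F(z)\ge F(z_m)-\gamma_m$ for large $m$, and so $F(z)\ge F(c)$. Thus $c$ is a local minimizer. For large $m$ we then have $z_m\in I_c$, $F(z_m)<F(c)+\epsilon$, and $\|z_m-c\|<\epsilon$, a contradiction. ■

The proof uses only one property of (3): for each $g$, the density of the sample on the ball of radius $h$ about $g$ has a positive lower bound while $x_t$ ranges over any bounded set. Theorem 1 therefore holds for every rule with this property for drawing $y_t$ from $(x_t,g_t)$. For such rules, the ability to sample near the current position, required in [4, Lemma 3], is not needed.

## IV. Analysis of the Conditions

In this section we show that each condition of Theorem 1 is needed, and we give coefficients for which a free leader cannot escape.

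### A. Counterexamples

Take $d=1$, $S=[-1,1]$, and one particle with $x_{-1}=x_0=p_0$. Then $\xi_t$ is uniform in $[-1,1]$. Until its first update the particle coincides with its frozen copy, so it suffices to study the copy.

In the first two examples, $F(x)=(x-1/2)^2$ and $x_0=0$. Only points of $(0,1)$ can replace $g_0=0$, and $0\notin R_\epsilon$ for $\epsilon\le1/4$.

*Example 1 (escape must be excluded):* Consider the free version with any $\delta$, $\omega$, and $\epsilon_0$. Given the past, $x_{t+1}$ is uniform on an interval of length $2\rho_t$. The average of $|z|^{-1/2}$ over such an interval is largest when the interval is centered at zero, where it equals $2\rho_t^{-1/2}$. Since $\rho_0=\delta$ and $\rho_t\ge\phi|x_t|/2$, for $t\ge1$ we get

$$E|x_t|^{-1/2}\le2\delta^{-1/2}\lambda^{t-1},\qquad\lambda=\sqrt{8/\phi}.$$

For $\phi>8$, Markov's inequality gives

$$P(x_t\in S\text{ for some }t\ge2)\le2\delta^{-1/2}\frac{\lambda}{1-\lambda}$$

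which is at most $1/4$ for large $\phi$. Also, $x_1<0$ with probability $1/2$. So, for large $\phi$, with probability at least $1/4$ we have $g_t=0$ forever, however small $\epsilon_0$ is.

The step of [4] that fails here is its Lemma 2, which passes from a positive probability of improvement to one that is bounded below uniformly in $t$.

*Example 2 (the requirement $\epsilon_0\le\epsilon$ of [4, Definition 3] is not enough):* In either version, let $\omega=1/4$, $\phi=3/2$, $\delta\le1/12$, and $\epsilon_0=\epsilon=M=3\delta$. Put $w_t=x_t-x_{t-1}/4$. We show by induction that $|x_t|\le M$ and $|w_t|\le3M/4$, so that clipping never occurs.

If $3|x_t|/4\ge\delta$, then $y_t$ lies between $x_t$ and $-x_t/2$. Otherwise $|y_t|\le4\delta/3$. In both cases, $y_t$ is a convex combination of $x_t$ and a point $y'$ with $|y'|\le M/2$. Hence $w_{t+1}=y_t-x_{t-1}/4$ is a convex combination of $w_t$ and $y'-x_{t-1}/4$. This gives $|w_{t+1}|\le3M/4$ and $|x_{t+1}|\le|w_{t+1}|+|x_t|/4\le M$.

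It follows that $F(0)-F(x_t)=x_t-x_t^2\le\epsilon_0$, so $g_t=0$ forever.

*Example 3 (some regularity of $F$ is needed):* In either version, let $F(x)=x^2$ at the rational points of $(-1,1)$, let $F(x)=1$ elsewhere, and let $x_0$ be irrational. The only local minimizer is $0$. Almost surely no rational point of $(-1,1)$ is ever visited. Hence $g_t=x_0\notin R_\epsilon$ for all $t$ and all $\epsilon\le1$. A similar null-set obstruction appears in [9].

### B. Stability of the Free Leader

The following is a second-order stability calculation of the kind used for other PSO variants in [14], [9], and [10].

*Proposition 1:* In the free version, let $0<\omega<1$ and

$$1<\phi<\frac{6(1-\omega^2)}{2-\omega}. \tag{7}$$

Then the final leader escapes with probability zero.

*Proof:* The final leader coincides with the frozen copy started at some iteration $s$. It therefore suffices to treat each such copy, conditionally on $\mathcal F_s$. Translate so that $g=0$, and put $\beta=1-\phi/(2+2\omega)$. Then

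$$x_{t+1}=(1+\omega)\beta x_t-\omega x_{t-1}+\rho_t\xi_t.$$

The upper bound in (7) is equivalent to $\mu:=(1-\omega^2)(1-\beta^2)-\phi^2/12>0$. In particular $|\beta|<1$, so the quantity

$$\begin{aligned}L_t&=\|\beta x_t-\omega x_{t-1}\|^2+(1-\beta^2)\|x_t\|^2\\&=\|x_t-\omega\beta x_{t-1}\|^2+\omega^2(1-\beta^2)\|x_{t-1}\|^2\end{aligned}$$

is nonnegative. We have $E\xi_t=0$, $E\|\xi_t\|^2=1/3$, and $\rho_t^2\le\phi^2\|x_t\|^2/4+\delta^2$. Using the second expression for $L_{t+1}$ and the first for $L_t$, we obtain

$$E(L_{t+1}\mid\mathcal F_t)=L_t-(1-\omega^2)(1-\beta^2)\|x_t\|^2+\frac{\rho_t^2}{3}\le L_t-\mu\|x_t\|^2+\frac{\delta^2}{3}.$$

Summing gives $\mu\sum_{t=s}^{s+T-1}E\|x_t\|^2\le L_s+T\delta^2/3$ for every $T$. Hence $\liminf_t E(\|x_t\|^2+\|x_{t-1}\|^2)<\infty$. By Fatou's lemma, $\liminf_t(\|x_t\|^2+\|x_{t-1}\|^2)$ is almost surely finite. ■

The default coefficients [2] are $\omega=1/(2\ln2)\approx0.721$ and $\phi=1/2+\ln2\approx1.193$. For this $\omega$, the upper bound in (7) is about $2.25$, so the default setting needs no confinement.

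## V. Conclusion

Local convergence of the modified SPSO2011 follows from two facts: the leader can always sample anywhere in a fixed ball about the best known point, and repeated samples near one target bring it to that target. For a continuous objective and a sufficiently small acceptance threshold, the best point almost surely ends in the optimality region unless the leader escapes. This holds for all $\delta>0$, $0<\omega<1$, and $\phi>1$. Escape is impossible for confined particles and has probability zero for free particles under (7), whereas free particles with large $\phi$ can fail to converge locally. We have not determined the exact set of coefficients for which a free leader escapes. Other questions for future work are the threshold $\epsilon_0=0$, for which the leader may change infinitely often, and boundary rules that reverse the velocity.

## References

[1] J. Kennedy and R. Eberhart, "Particle swarm optimization," in *Proc. IEEE Int. Conf. Neural Netw.*, vol. 4, 1995, pp. 1942–1948.

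[2] M. Clerc, "Standard particle swarm optimisation: From 2006 to 2011," HAL report hal-00764996, 2012.

[3] M. R. Bonyadi and Z. Michalewicz, "SPSO 2011: Analysis of stability; local convergence; and rotation sensitivity," in *Proc. Genet. Evol. Comput. Conf.*, 2014, pp. 9–16.

[4] M. R. Bonyadi and Z. Michalewicz, "Analysis of stability, local convergence, and transformation sensitivity of a variant of the particle swarm optimization algorithm," *IEEE Trans. Evol. Comput.*, vol. 20, no. 3, pp. 370–385, 2016.

[5] M. R. Bonyadi and Z. Michalewicz, "A locally convergent rotationally invariant particle swarm optimization algorithm," *Swarm Intell.*, vol. 8, no. 3, pp. 159–198, 2014.

[6] F. J. Solis and R. J.-B. Wets, "Minimization by random search techniques," *Math. Oper. Res.*, vol. 6, no. 1, pp. 19–30, 1981.

[7] F. van den Bergh and A. P. Engelbrecht, "A convergence proof for the particle swarm optimiser," *Fundam. Inform.*, vol. 105, no. 4, pp. 341–374, 2010.

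[8] M. Schmitt and R. Wanka, "Particle swarm optimization almost surely finds local optima," in *Proc. Genet. Evol. Comput. Conf.*, 2013, pp. 1629–1636.

[9] P. K. Lehre and C. Witt, "Finite first hitting time versus stochastic convergence in particle swarm optimisation," arXiv:1105.5540, 2011.

[10] G. Borghi, H. Huang, and D. Kim, "Long-time stability and convergence of particle swarm optimization," arXiv:2607.24696, 2026.

[11] I. C. Trelea, "The particle swarm optimization algorithm: Convergence analysis and parameter selection," *Inf. Process. Lett.*, vol. 85, no. 6, pp. 317–325, 2003.

[12] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. London, U.K.: Springer, 1993.

[13] D. Williams, *Probability with Martingales*. Cambridge, U.K.: Cambridge Univ. Press, 1991.

[14] R. Poli, "Mean and variance of the sampling distribution of particle swarm optimizers during stagnation," *IEEE Trans. Evol. Comput.*, vol. 13, no. 4, pp. 712–721, 2009.
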